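# Two-Sided Estimates of the Necessary Sample Size for Sample Approximation of Probability Maximization over a Finite Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximization of a probability function over $K$ strategies is replaced by the maximization of a sample frequency. We look for the smallest sample size from which, in the worst case, all sample solutions are $\varepsilon$-optimal with probability at least $\beta$. Let the optimal value $p$ satisfy $\varepsilon<p<1$. The worst-case failure probability is found to within a factor of $2e/(e-1)$, and an explicit sufficient sample size is obtained. For $\beta\ge1/2$, the necessary sample size is determined up to an additive term $Cp(1-p)/\varepsilon^2$, where $C$ depends only on an upper bound for the odds ratio of $p$ and $p-\varepsilon$. For fixed $p$ and $\varepsilon$, the error therefore stays bounded however $K$ and $\beta$ vary. The case of an unknown optimal value is also treated.

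**Keywords:** Stochastic optimization · Sample approximation · Probability function · Sample size

## 1 Introduction

Probabilistic criteria are used in stochastic programming when reliability is the main concern [1]. Such problems are often solved by sample average approximation (SAA), and one needs to know how large the sample must be.

For a finite set of $K$ strategies and an expectation criterion, sufficient sample sizes were obtained in [2, 3]. In [4, Theorem 1], Ivanov and Zhenevskaya sharpened them for the probability criterion. They showed that all sample solutions are $\varepsilon$-optimal with probability at least $\beta$ if

$$N\ge 2\,\frac{\ln K-\ln(1-\beta)}{|\ln(1-\varepsilon^2)|},\tag{1}$$

and they gave a smaller bound when the optimal value is at most $(1+\varepsilon)/2$. These proofs compare each poor strategy with an optimal one. Another standard argument separates the optimal strategy from the poor ones by a fixed threshold and applies binomial tail bounds such as those in [5].

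The problem is also one of selecting the best of several dependent Bernoulli populations. Independent populations were studied in [6], and precise asymptotics for a fixed number of them were recently found in [7]. Two dependent populations were considered in [8]. In [9], confidence sets are constructed under arbitrary dependence, with a lower bound that matches the order $\sqrt{(\ln K)/N}$ up to a constant factor.

The main result of this paper, Theorem 3, determines the worst-case sample size of SAA up to an *additive* term that does not depend on $K$ or $\beta$. It requires $\beta\ge1/2$ and an optimal value strictly between $\varepsilon$ and 1. For the same optimal values, Theorem 1 finds the worst-case failure probability up to an absolute factor, and Theorem 2 gives a sufficient sample size with no unspecified constants. Corollary 1 gives the sharp counterpart of (1) for small $\varepsilon$.

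Several tools come from channel coding. They are the fractional moment argument of Gallager [10], and the truncated union bound and the use of the Berry–Esseen theorem after a change of measure, as in [11]. Logarithmic corrections similar to ours are known for random codes [12, 13]. There the joint distribution is prescribed, whereas here the least favorable dependence has to be found.

## 2 Statement

Let $X$ be a random vector, $U$ a set of $K\ge2$ strategies, and $\Phi(u,x)$ a loss function measurable in $x$. For a fixed level $\varphi$, put

$$P_\varphi(u)\triangleq\mathbf P\{\Phi(u,X)\le\varphi\},\qquad \alpha^*\triangleq\max_{u\in U}P_\varphi(u).$$

For $\varepsilon\in(0,1)$, let $U_\varphi^\varepsilon\triangleq\{u\in U:P_\varphi(u)\ge\alpha^*-\varepsilon\}$. We write

$$p=\alpha^*,\qquad q=p-\varepsilon,\qquad M=K-1.$$

Except in Sect. 5.2, it is assumed that $0<q<p<1$. We also use the notation $x_+=\max\{x,0\}$ and

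$$d(t,p)=t\ln\frac tp+(1-t)\ln\frac{1-t}{1-p},\qquad \operatorname{logit}t=\ln\frac t{1-t}.$$

## 3 Sample Approximation

Let $X_1,\dots,X_N$ be independent copies of $X$. Let $\hat U_\varphi^{(N)}$ be the set of strategies that maximize the number of indices $k$ with $\Phi(u,X_k)\le\varphi$. Define

$$R_N\triangleq\sup\mathbf P\{\hat U^{(N)}_\varphi\not\subset U_\varphi^\varepsilon\},$$

where the supremum is over all problems with $K$ strategies and optimal value $p$. The *necessary sample size* $N^*$ is the least positive integer such that $R_N\le1-\beta$ for all $N\ge N^*$.

Let $\mathbf P_r$ be the law of a pair $(A,B)\in\{0,1\}^2$ with

$$\mathbf EA=q,\qquad \mathbf EB=p,\qquad \mathbf EAB=r\in[r_0,q],\qquad r_0=(p+q-1)_+.$$

Let $(T,S)$ be the sum of $N$ independent copies of $(A,B)$, and put

$$f(s)=\mathbf P\{S=s\},\qquad g_r(s)=\mathbf P_r\{T\ge s\mid S=s\}.$$

Given $S=s$, the variable $T$ is a sum of independent Bernoulli variables. Of these, $s$ have mean $r/p$ and $N-s$ have mean $(q-r)/(1-p)$. Increasing $s$ by one changes one summand, so $g_r$ is nonincreasing. Finally, let

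$$W_N\triangleq\max_r\sum_{s=0}^N f(s)\left[1-(1-g_r(s))^M\right].$$

**Lemma 1.** *For every integer $k\ge0$,*

$$W_N\le R_N\le\mathbf P\{S<k\}+M\max_r\sum_{s\ge k}f(s)g_r(s).\tag{2}$$

*Proof.* Let $B$ be the indicator of $\{\Phi(u^*,X)\le\varphi\}$ for an optimal $u^*$. At most $M$ strategies lie outside $U_\varphi^\varepsilon$. By auxiliary randomization, increase their indicators to indicators $A_j$ with mean exactly $q$. Let $T_j$ be the corresponding sample sums. Each pair $(A_j,B)$ has some law $\mathbf P_{r_j}$, and

$$\{\hat U^{(N)}_\varphi\not\subset U_\varphi^\varepsilon\}\subset\bigcup_j\{T_j\ge S\}.\tag{3}$$

The union bound on $\{S\ge k\}$ gives the upper estimate.

For the lower estimate, take $A_1,\dots,A_M$ conditionally independent given $B$, with $(A_j,B)\sim\mathbf P_r$. Multiply each $A_j$ by an independent Bernoulli variable with mean $1-\eta$. Use these products and $B$ as the success indicators of $K$ strategies. Only the last strategy is $\varepsilon$-optimal. As $\eta\downarrow0$, the failure probability tends to the sum in the definition of $W_N$. Lemma 1 is proved.

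We shall repeatedly use the inequality

$$1-(1-g)^M\ge(1-e^{-1})\min\{1,Mg\},\qquad g\in[0,1].\tag{4}$$

**Theorem 1.** *For all $N\ge1$, $K\ge2$ and $0<q<p<1$,*

$$W_N\le R_N\le\frac{2e}{e-1}\,W_N .$$

*Proof.* Let $k$ be the least $s$ with $M\max_rg_r(s)<1$, or $k=N+1$ if there is none. By monotonicity, there is a single $r$ with $Mg_r(s)\ge1$ for all $s<k$. Also, $Mg_r(s)<1$ for all $r$ and all $s\ge k$. By (4), each of the two terms on the right of (2) is at most $W_N/(1-e^{-1})$. Theorem 1 is proved.

## 4 Estimation of the Sufficient Sample Size

Put

$$v_-=\min\{q,1-p\},\qquad v_+=v_-+\varepsilon,\qquad \bar v=\sqrt{v_-v_+},\qquad m=|1-p-q|.$$

The law $\mathbf P_{r_0}$ gives mass $v_-$ to $(1,0)$ and mass $v_+$ to $(0,1)$. The remaining mass $m$ is at $(0,0)$ if $p+q\le1$, and at $(1,1)$ otherwise. For $v\in[v_-,v_+]$, let $t(v)=v/(m+2v)$ in the first case and $t(v)=1-v/(m+2v)$ in the second. Then $t(v_-)=q/(1-\varepsilon)$ and $t(v_+)=p/(1+\varepsilon)$. Define

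$$t_0=t(\bar v),\quad t_1=\max\left\{\frac q{1-\varepsilon},\frac p{1+\varepsilon}\right\},\quad I_0=-\ln(m+2\bar v),\quad\theta_0=\frac12\ln\frac{v_+}{v_-}.$$

We have $q<t_0\le t_1<p$. With the convention $d(0,0)=0$, introduce

$$I(t)=\begin{cases}I_0+d(|1-2t|,|1-2t_0|),&t_0\le t\le t_1,\\ d(t,q),&t_1<t<1,\end{cases}$$

$$D(t)=d(t,p),\qquad H(t)=I(t)-D(t).$$

We also need the functions

$$h_r(t,\theta)=\theta t-t\ln\mathbf E_r[e^{\theta A}\mid B=1]-(1-t)\ln\mathbf E_r[e^{\theta A}\mid B=0],\qquad H_r(t)=\sup_{\theta\ge0}h_r(t,\theta).$$

Notice that $\mathbf E_r[e^{\theta(T-s)}\mid S=s]=e^{-Nh_r(s/N,\theta)}$. To *tilt* a law by a function means to multiply it by the exponential of that function and normalize.

**Lemma 2.** *(a) For all $r$, $\mathbf E_re^{\theta_0(A-B)}\le e^{-I_0}$.*

*(b) The function $I$ is continuous and increasing, and $I(t)\ge d(t,q)$. For each $t\in[t_0,1)$ there are numbers $\theta=\theta(t)\ge\mu\ge0$ such that, for all $r$,*

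$$\mathbf E_re^{\theta(A-t)-\mu(B-t)}\le e^{-I(t)},\qquad h_r(t,\theta)\ge H(t).\tag{5}$$

*(c) For each $t\in[t_0,p]$ there is $r(t)\in[r_0,pq]$ with $H_{r(t)}(t)=H(t)$. For $t\le t_1$, one can take $r(t)=r_0$.*

*Proof.* For $\theta,\mu\ge0$, the expectation $\mathbf E_re^{\theta A-\mu B}$ is affine in $r$ with slope $(e^\theta-1)(e^{-\mu}-1)\le0$. It is therefore largest at $r_0$. Taking $\theta=\mu=\theta_0$ gives (a), which for $p+q\le1$ is the estimate of [4, Lemma 1].

Let $m>0$ and $t=t(v)\in[t_0,t_1]$. Let $\theta$ be the larger and $\mu$ the smaller of $\ln(v/v_-)$ and $\ln(v_+/v)$. Tilting $\mathbf P_{r_0}$ by $\theta A-\mu B$ makes the three masses proportional to $v,v,m$. Both $A$ and $B$ then have mean $t$. Hence $-\ln\mathbf E_{r_0}e^{\theta(A-t)-\mu(B-t)}$ equals the relative entropy of the tilted law with respect to $\mathbf P_{r_0}$, which is

$$2x\ln\frac x{\bar v}+(1-2x)\ln\frac{1-2x}m=I(t),\qquad x=\frac v{m+2v}.$$

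This proves the first inequality in (5). Passing to the marginal law of $A$ gives $I(t)\ge d(t,q)$, and differentiation gives

$$I'(t)=2|\ln(v/\bar v)|.\tag{6}$$

At $t_1$ we have $\mu=0$, so $I(t_1)=d(t_1,q)$. The same equality holds when $m=0$, in which case $t_0=t_1=1/2$.

For $t\ge t_1$, take $\mu=0$ and $\theta=\operatorname{logit}t-\operatorname{logit}q$. The first inequality in (5) is then an equality for all $r$. The tilted mean of $A$ is $t$, and that of $B$ is

$$t\,\frac rq+(1-t)\frac{p-r}{1-q}.$$

For $r=pq$ this equals $p$. For $r=r_0$ it equals $t_1$ at $t=t_1$ and decreases in $t$. Thus, for $t\in[t_1,p]$, it equals $t$ at some $r(t)\in[r_0,pq]$.

In both cases, condition on $B$ and apply the inequality of arithmetic and geometric means with weights $t$ and $1-t$. This gives

$$\mathbf E_re^{\theta(A-t)-\mu(B-t)}\ge e^{-D(t)-h_r(t,\theta)},$$

with equality when the tilted mean of $B$ is $t$. The second inequality in (5) follows, and it is an equality for $r=r(t)$. For this $r$ the tilted mean of $A$ is also $t$, so $\theta$ is a stationary point of the concave function $h_r(t,\cdot)$. This gives (c). Lemma 2 is proved.

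By Lemma 2, $H$ is nonnegative and increasing on $[t_0,p]$. Put $\kappa=H(t_0)/D(t_0)$. For $a,b\ge0$ with $a+b>0$, let $\tau=t_0$ if $a\le\kappa b$. Otherwise, let $\tau$ be the unique root in $(t_0,p]$ of the equation $aD(\tau)=bH(\tau)$. Define

$$F(a,b)\triangleq\frac{a+b}{I(\tau)}.\tag{7}$$

It follows from the definition that

$$F(a,b)D(\tau)\le b,\qquad F(a,b)H(\tau)\ge a,\qquad\text{with equalities if }a>\kappa b.\tag{8}$$

Pinsker's inequality gives $D(\tau)\ge2(p-\tau)^2$ and $I(\tau)\ge2(\tau-q)^2$. Since $(p-\tau)+(\tau-q)=\varepsilon$, we obtain

$$F(a,b)\le\min\left\{\frac{a+b}{I_0},\ \frac{(\sqrt b+\sqrt{a+b})^2}{2\varepsilon^2}\right\}.\tag{9}$$

**Theorem 2.** *Let $0<q<p<1$ and $\beta\in(0,1)$. If*

$$N\ge F\bigl(\ln(K-1),\,-\ln(1-\beta)\bigr),\tag{10}$$

*then $\mathbf P\{\hat U_\varphi^{(N)}\subset U_\varphi^\varepsilon\}\ge\beta$.*

*Proof.* Denote the arguments of $F$ by $a$ and $b$. If $a\le\kappa b$, then (3) and Lemma 2(a) bound the failure probability by $Me^{-NI_0}\le e^{-b}$.

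Otherwise, take $\theta,\mu$ from Lemma 2 at $t=\tau$, put $\lambda=\operatorname{logit}p-\operatorname{logit}\tau>0$, and let

$$Y=e^{-\lambda(S-N\tau)},\qquad Z=\sum_je^{\theta(T_j-N\tau)-\mu(S-N\tau)}.$$

By (5), (7) and (8), $\mathbf EY=e^{-ND(\tau)}\le e^{-b}$ and $\mathbf EZ\le Me^{-NI(\tau)}\le e^{-b}$. On the union in (3), $Z\ge e^{(\theta-\mu)(S-N\tau)}$. With $\rho=\lambda/(\lambda+\theta-\mu)$, it follows that on this event

$$(1-\rho)Y+\rho Z\ge Y^{1-\rho}Z^\rho\ge1.$$

By Markov's inequality, the event has probability at most $e^{-b}$. Theorem 2 is proved.

*Remark 1.* We have $e^{-I_0}=m+\sqrt{(1-m)^2-\varepsilon^2}\le\sqrt{1-\varepsilon^2}$. Hence the first bound in (9) recovers both parts of [4, Theorem 1]. The threshold argument mentioned in the Introduction gives essentially

$$\min_{q<t<p}\max\{b/D(t),\ (a+b)/d(t,q)\},$$

and with it the second bound in (9). When $t_0<\tau<t_1$, we have $I(\tau)>\max\{I_0,d(\tau,q)\}$, so (10) is strictly better than both earlier arguments.

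## 5 Two-Sided Estimation of the Necessary Sample Size

### 5.1 Case of a Given Optimal Value

Put $\psi(y)=e^{-y}/\sqrt{1+y}$. We begin with bounds of Bahadur–Rao type [14] that hold uniformly over the laws of the summands. Their proof uses two known facts about a sum of independent Bernoulli variables with an integer mean. Its law is unimodal with mode at the mean [15], and the mean is also a median [16].

**Lemma 3.** *(a) Let $Y$ be a finite sum of independent variables, each with values in an interval of length 2. If $\mathbf Ee^{\theta Y}\le e^{-y}$ for some $y\ge0$ and $\theta\in[0,\bar\theta]$, then $\mathbf P\{Y\ge0\}\le C(\bar\theta)\psi(y)$.*

*(b) Let $T$ be a finite sum of independent Bernoulli variables, let $s$ be an integer, and let $e^{-y}=\inf_{\theta\ge0}\mathbf Ee^{\theta(T-s)}>0$. Then $\mathbf P\{T\ge s\}\ge c\,\psi(y)$ with an absolute constant $c>0$.*

*Proof.* (a) We may assume $y\ge1$. Let $\Lambda(x)=\ln\mathbf Ee^{xY}$ and $V=\Lambda''(\theta)$. Since $|\Lambda'''|\le2\Lambda''$,

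$$\Lambda(2\theta)\le2\Lambda(\theta)+e^{2\bar\theta}\theta^2V.$$

If the last term is at most $y/2$, then $\mathbf P\{Y\ge0\}\le e^{-3y/2}$, which suffices. Otherwise, tilt the law by $\theta Y$. By the Berry–Esseen theorem, $Y$ then falls in any given interval of length $1/\theta$ with probability at most $C(1+1/\theta)/\sqrt V\le C(\bar\theta)/\sqrt y$. It remains to split $[0,\infty)$ into such intervals in the identity

$$\mathbf P\{Y\ge0\}=e^{\Lambda(\theta)}\mathbf E_\theta[e^{-\theta Y};Y\ge0].\tag{11}$$

(b) If $s\le\mathbf ET$, the median property and stochastic monotonicity give $\mathbf P\{T\ge s\}\ge1/2$. If $s$ is the largest possible value of $T$, this probability equals $e^{-y}$.

In the remaining case, the infimum is attained at some $\theta>0$. Use the notation of (a) with $Y=T-s$. Under the tilted law, $T$ is a Bernoulli sum with mean $s$ and variance $V$. By the median property and Chebyshev's inequality, $0\le Y\le2\sqrt V$ with tilted probability at least $1/4$. The masses of $Y$ at $0,1,2,\dots$ are nonincreasing, so

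$$\mathbf P_\theta\{0\le Y\le1/\theta\}\ge\frac14\min\left\{1,\frac{\max\{1,1/\theta\}}{1+2\sqrt V}\right\}\ge\frac1{4(1+2\min\{\theta,1\}\sqrt V)}.$$

Here $|\Lambda'''|\le\Lambda''$, and therefore

$$y=\int_0^\theta x\Lambda''(x)\,dx\ge V(\theta-1+e^{-\theta})\ge V\min\{\theta,1\}^2/e.$$

The assertion follows from (11). Lemma 3 is proved.

**Assumption 1.** *For a given number $\omega>1$, the odds ratio satisfies $\dfrac{p(1-q)}{q(1-p)}\le\omega$.*

Every pair $0<q<p<1$ satisfies this assumption for some $\omega$. One can take $\omega=3$ whenever $\varepsilon\le\frac12\min\{p,1-p\}$.

In the rest of this subsection, the positive constants $c,C$ and those implied by $\lesssim,\gtrsim,\asymp$ depend only on $\omega$. Put

$$\sigma^2=p(1-p),\qquad \ell=\sigma^2/\varepsilon,\qquad\nu=\sigma^2/\varepsilon^2,$$

and define $p'$ by $\operatorname{logit}p'-\operatorname{logit}p=\operatorname{logit}p-\operatorname{logit}q$.

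**Lemma 4.** *Under Assumption 1, $\nu\ge\ell\gtrsim1$, $\theta_0\asymp1/\ell$, and*

$$t_0-q\asymp p-t_0\asymp p'-p\asymp\varepsilon,\qquad t_1-t_0\asymp m\varepsilon.$$

*On $[q,p']$, we have $t(1-t)\asymp\sigma^2$ and $|D'(t)|\asymp|t-p|/\sigma^2$. For $t=t_0+\xi\varepsilon\in[t_0,p']$,*

$$\theta(t)\lesssim\frac1\ell,\quad I(t)\asymp\frac1\nu,\quad H(t)\asymp\frac{m+\xi}\nu,\quad H'(t)\asymp\frac1\ell,\quad I'(t)\asymp\frac{\xi}{\ell(m+\xi)},$$

*where the last two relations are for $\xi>0$.*

*Proof.* On $[q,p']$ we have $t\asymp p$ and $1-t\asymp1-p$. Thus the derivative of the logit is of order $\sigma^{-2}$ there. This gives $\operatorname{logit}p-\operatorname{logit}q\asymp1/\ell$, hence $\ell\gtrsim1$, as well as the assertions on $p'$ and $D'$.

Next, $v_-\asymp v_+\asymp\sigma^2$ and $\bar v-v_-\asymp v_+-\bar v\asymp\varepsilon$. The bounds on $\theta_0$ and $\theta(t)$ now follow from their formulas. For $v\in[v_-,v_+]$,

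$$1/\omega\le q/p\le1-\varepsilon\le m+2v\le2,$$

so $|t'(v)|=m/(m+2v)^2\asymp m$. The two gaps between the interval $t([v_-,v_+])$ and the endpoints of $[q,p]$ have lengths $\varepsilon v_\pm/(1\pm\varepsilon)$. Since $m+v_\pm\asymp1$, the assertions on $t_0$ and $t_1$ follow.

On $(t_0,t_1]$ we have $\xi\lesssim m$, and (6) gives $I'\asymp\xi/(m\ell)$. Hence $\ell H'\asymp\xi/m+(p-t)/\varepsilon\asymp1$ there. On $(t_1,p']$ we have $\xi\gtrsim m$, $I'=\operatorname{logit}t-\operatorname{logit}q\asymp1/\ell$, and $H'=\operatorname{logit}p-\operatorname{logit}q$.

It remains to estimate the values at $t_0$. First,

$$I_0=-\ln\bigl(1-(\sqrt{v_+}-\sqrt{v_-})^2\bigr)\asymp1/\nu.\tag{12}$$

Second, the chain rule for relative entropy gives

$$H(t_0)=\frac{m+\bar v}{m+2\bar v}\;d\left(\frac m{m+\bar v},\frac m{m+v'}\right),\tag{13}$$

where $v'=v_-$ if $p+q\le1$, and $v'=v_+$ otherwise. This is zero when $m=0$. When $m>0$, the logits of the two arguments differ by $\theta_0\lesssim1$, so $H(t_0)\asymp\theta_0^2m\bar v\asymp m/\nu$. Integrating $I'$ and $H'$ gives the remaining assertions. Lemma 4 is proved.

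Let $\mathcal N$ be the standard normal distribution function, and let $G(x)=\mathcal N(-\sqrt{2x})$. Then $G(x)\asymp\psi(x)$ for $x\ge0$. We use the Alfers–Dinges inequalities in the form proved by Zubkov and Serov [17]: for integers $0<k<N$,

$$\mathbf P\{S<k\}\le\mathcal N\left(\operatorname{sgn}(k-Np)\sqrt{2ND(k/N)}\right)\le\mathbf P\{S\le k\}.\tag{14}$$

**Theorem 3.** *Let $0<q<p<1$ satisfy Assumption 1, let $K\ge2$, and let $\beta\in[1/2,1)$. Put $z=\mathcal N^{-1}(\beta)$ and*

$$a=\ln K,\qquad b=\frac{z^2}2,\qquad\gamma=\frac{(a-\kappa b)_+}{\sqrt a},\qquad\tilde a=a-\frac12\ln(1+\gamma^2).$$

*Then*

$$\bigl|N^*-F(\tilde a,b)\bigr|\le C(\omega)\,\frac{p(1-p)}{\varepsilon^2}.$$

*Proof.* **Step 1. Preliminary estimates.** Let $\tilde N=F(\tilde a,b)$, and let $\tau=t_0+\xi\varepsilon$ be the corresponding point in (7). We have

$$G(b)=1-\beta,\qquad M\asymp e^{\tilde a}(1+\gamma),\qquad 0\le a-\tilde a\le\gamma^2/2\le(a-\kappa b)_+/2.$$

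If $\gamma=0$, then $\tilde a=a\le\kappa b$, so $\xi=0$ and $m>0$. If $\gamma>0$, then $\tilde a>\kappa b$, and (8) gives

$$a\asymp\tilde a=\tilde NH(\tau)\asymp\frac{\tilde N(m+\xi)}\nu,\qquad a-\kappa b\asymp\tilde a-\kappa b=\tilde N\bigl(H(\tau)-\kappa D(\tau)\bigr)\asymp\frac{\tilde N\xi}\nu.$$

The last relation holds because $H-\kappa D$ vanishes at $t_0$ and has derivative of order $1/\ell$ on $(t_0,p]$. In both cases,

$$\gamma^2\asymp\frac{\tilde N\xi^2}{\nu(m+\xi)}.\tag{15}$$

Let $C_0$ be a large constant, chosen last. No other constant below depends on it. We consider only $N\ge\max\{\tilde N/2,C_0\nu\}$ and put

$$L=\frac N\nu,\quad x=ND(\tau),\quad y=NH(\tau),\quad\Gamma=\frac{e^{-x}}{\sqrt L},\quad\gamma_N=\frac{L\xi}{\sqrt y},\quad w=\frac{\sqrt y}{1+\gamma_N}.$$

By (8), $y\ge\tilde a/2\gtrsim1$. By Lemma 4 and (15),

$$x+y\asymp L,\qquad y\asymp L(m+\xi),\qquad\gamma_N\asymp\gamma\sqrt{N/\tilde N},\qquad w\gtrsim1.$$

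Let $\Delta(j)=N[I(\tau+j\ell/N)-I(\tau)]$ for $j\ge0$ with $\tau+j\ell/N\le p'$. By Lemma 4, for $j>0$,

$$\Delta'(j)\asymp\frac{L\xi+j}{L(m+\xi)+j}.$$

The right-hand side is nondecreasing in $j$. At $j=w$ it has the order of

$$\frac{L\xi+w}y=\frac1w\left[\frac{\gamma_N}{1+\gamma_N}+\frac1{(1+\gamma_N)^2}\right]\asymp\frac1w.$$

Consequently,

$$\Delta(j)\le C\ \text{ for }j\le w,\qquad\Delta(j)\ge c(j/w-1)\ \text{ for }j\ge w.\tag{16}$$

Stirling's formula gives

$$f(s)\asymp\frac{e^{-ND(s/N)}}{\ell\sqrt L},\qquad Nq\le s\le Np'.\tag{17}$$

Since $N\varepsilon=L\ell$ and $L\ge C_0$, this range contains all $s$ with $|s-N\tau|\le\lceil\ell\rceil+1$. For these $s$ we have $f(s)\asymp\Gamma/\ell$, because $|D'|\lesssim1/\ell$. Put

$$s_-=\lfloor N\tau\rfloor-\lceil\ell\rceil,\qquad s_+=\lceil N\tau\rceil+\lceil\ell\rceil.$$

Applying (14) at $\lfloor N\tau\rfloor$ and at $\lceil N\tau\rceil$, we obtain

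$$\mathbf P\{S<s_-\}\le G(x)-c\Gamma,\qquad\mathbf P\{S\le s_+\}\ge G(x)+c\Gamma.\tag{18}$$

**Step 2. Upper bound.** Let $N\ge\tilde N+C_0\nu$. If $\gamma=0$, then $NI_0\ge a+b+cC_0$. By (3) and Lemmas 2(a) and 3(a),

$$R_N\lesssim e^a\psi(NI_0)\le e^{-cC_0}\psi(b).$$

Thus $R_N\le G(b)$ when $C_0$ is large.

Let $\gamma>0$. We use (2) with $k=s_-$ and split the sum into three ranges. All estimates are uniform in $r$.

For $N\tau\le s\le Np'$, inequality (5) and Lemma 3(a) give $g_r(s)\lesssim e^{-NH(s/N)}/\sqrt y$. By (16) and (17), this range contributes at most $C\Gamma e^{-y}w/\sqrt y$.

For $s_-\le s<N\tau$, take $\theta=\theta(\tau)$. The affine function $h_r(\cdot,\theta)$ has slope in $[0,2\theta]$, and $\theta\lesssim1/\ell$. Hence $Nh_r(s/N,\theta)\ge y-C$, and $g_r(s)\lesssim\psi(y)$. This range contributes at most $C\Gamma e^{-y}/\sqrt y$.

The range $s>Np'$ contributes at most

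$$\mathbf P\{T>Np'\}\le e^{-NI(p')}\le e^{-x-y-cL}\lesssim\Gamma e^{-y}/\sqrt y.$$

Now $w\gtrsim1$ and $Mw/\sqrt y=M/(1+\gamma_N)\lesssim e^{\tilde a}$. Together with (18), this gives

$$R_N\le G(x)+\Gamma\,(Ce^{\tilde a-y}-c).\tag{19}$$

By (8), the numbers $x-b$ and $y-\tilde a$ are nonnegative. Their sum is $(N-\tilde N)I(\tau)\gtrsim C_0$. If $y-\tilde a\gtrsim C_0$, the last term in (19) is negative, so $R_N\le G(b)$. If $x-b\gtrsim C_0$, then $\Gamma\lesssim\psi(x)$ gives

$$R_N\lesssim\psi(x)\le e^{-cC_0}\psi(b),$$

and again $R_N\le G(b)$. Therefore $N^*\le\tilde N+C_0\nu+1$.

**Step 3. Lower bound up to a factor.** We may assume $\tilde N\ge2C_0\nu+2$, since otherwise the required lower bound is trivial. Take $N=\lfloor\tilde N-C_0\nu\rfloor\ge\tilde N/2$. Then $x\le b$, $\gamma_N\asymp\gamma$ and $M\asymp e^{\tilde a}\sqrt y/w$. We claim that

$$R_N\gtrsim\Gamma\min\{1,e^{\tilde a-y}\}.\tag{20}$$

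Suppose first that $w\ge w_0$, where $w_0$ is a sufficiently large constant. From $L\xi+w\le y/w$ we get $\xi+w/L\lesssim(m+\xi)/w_0$, and hence $\xi+w/L\lesssim m/w_0$. By Lemma 4, the interval $J=[N\tau,N\tau+w\ell]$ lies in $[Nt_0,Nt_1]$. It contains at least $cw\ell$ integers.

For $s\in J$, put $\psi_s=\psi(NH(s/N))$. Lemmas 2(c) and 3(b) give $g_{r_0}(s)\gtrsim\psi_s$. Also, $y\le NH(s/N)\le y+Cw\lesssim y$. By (16) and (17),

$$f(s)M\psi_s\gtrsim\frac{\Gamma e^{\tilde a-y}}{w\ell},\qquad M\psi_s\lesssim e^{\tilde a-y}.$$

Use (2) and (4), write $\min\{1,M\psi_s\}=M\psi_s/\max\{1,M\psi_s\}$, and sum over $J$. This gives (20).

Suppose now that $w\lesssim1$. Put $t=s_+/N$. Choose $r=r(t)$ if $t\le p$, and $r=pq$ otherwise. In the latter case, $H_r(t)=d(t,q)=H(t)+D(t)$ and $ND(t)\lesssim1$. Thus in both cases

$$r\le pq,\qquad y\le NH_r(s_+/N)\le y+C.\tag{21}$$

By Lemma 3(b), $Mg_r(s)\ge Mg_r(s_+)\gtrsim e^{\tilde a-y}$ for all $s\le s_+$. Summing over $\lceil N\tau\rceil<s\le s_+$ gives (20).

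**Step 4. Completion of the lower bound.** Suppose that $\tau\le(t_0+p)/2$. Then $D(\tau)\gtrsim1/\nu$, so $b\ge x\gtrsim L$. Moreover,

$$b-x\ge(\tilde N-N)D(\tau)\gtrsim C_0,\qquad\tilde a+b-x-y=(\tilde N-N)I(\tau)\gtrsim C_0.$$

By (20), $R_N\gtrsim e^{cC_0}\psi(b)$. Hence $R_N>G(b)$ when $C_0$ is large.

Suppose that $\tau>(t_0+p)/2$. Here $b-x$ may be small, so we cannot afford to lose a constant factor. We have $\xi\asymp1$, $\gamma>0$, $y\asymp L$, $w\asymp1$, and

$$\tilde a-y=(\tilde N-N)H(\tau)\gtrsim C_0.$$

Choose $r$ as in (21). The function $H_r$ is convex, being a supremum of affine functions. Also $H_r(q)=0$, because $r\le pq$ implies

$$q\,\frac rp+(1-q)\frac{q-r}{1-p}\ge q.$$

Since $s_+-Nq\lesssim L\ell$ and $y\asymp L$, convexity and (21) yield

$$NH_r(s/N)\le y+C-c(s_+-s)/\ell,\qquad Nq\le s\le s_+.$$

Put $\pi(s)=(1-g_r(s))^M\le1/(Mg_r(s))$. By Lemma 3(b), in this range

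$$\pi(s)\lesssim\exp\{-cC_0-c(s_+-s)/\ell\},$$

while $f(s)\lesssim\Gamma/\ell$ by (17). For $s<Nq$ we have $\pi(s)\le\pi(s_+)\lesssim e^{-cC_0}$, and

$$\mathbf P\{S<Nq\}\le e^{-ND(q)}\le e^{-x-cL}\lesssim\Gamma.$$

Therefore $\sum_{s\le s_+}f(s)\pi(s)\lesssim e^{-cC_0}\Gamma$. By (2) and (18), for large $C_0$,

$$R_N\ge\mathbf P\{S\le s_+\}-\sum_{s\le s_+}f(s)\pi(s)>G(x)\ge G(b).$$

In both cases $R_N>1-\beta$, so $N^*\ge N+1>\tilde N-C_0\nu$. Theorem 3 is proved.

*Remark 2.* Fix $p$ and $\varepsilon$. The function $F$ is continuous, positive and homogeneous of degree one. Its arguments in Theorems 2 and 3 differ by $O(\ln(2+a+b))$. Hence the ratio of the explicit bound (10) to $N^*$ tends to 1 whenever $K/(1-\beta)\to\infty$ with $\beta\ge1/2$. The pairwise bound $(a+b)/I_0$ has this property only if $\limsup a/b\le\kappa$.

### 5.2 Case of an Unknown Optimal Value

Let $\bar N$ be the supremum of $N^*$ over all optimal values $p\in[0,1]$. This is the quantity that (1) bounds from above.

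**Corollary 1.** *For $K\ge2$, $\beta\in[1/2,1)$, $\varepsilon\in(0,1)$ and $z=\mathcal N^{-1}(\beta)$,*

$$\bar N=\frac{\left(z+\sqrt{z^2+2\ln K-\ln(1+\ln K)}\right)^2}{4\varepsilon^2}+O\left(\frac1{\varepsilon^2}+\ln\frac K{1-\beta}\right),\tag{22}$$

*where the implied constant is absolute.*

*Proof.* Keep the notation of Theorem 3 and put $a_*=a-\frac12\ln(1+a)$. Then $a/2\le a_*\le\tilde a$ and $b\le-\ln(1-\beta)\le2b+C$. The main term of (22) is

$$Q=\frac{(\sqrt b+\sqrt{a_*+b})^2}{2\varepsilon^2}\ge\frac{2b+a/4}{\varepsilon^2}.$$

If $p\le\varepsilon$, then $N^*=1$. If $p=1$, then $R_N\le M(1-\varepsilon)^N$, so $N^*\le1+(a+2b+C)/\varepsilon$. By these facts, (9) and Theorem 2, both $\bar N$ and $Q$ are absorbed by the error term when $\varepsilon$ is bounded away from zero. We may therefore assume that $\varepsilon$ is small.

For the lower bound, put $\eta=\sqrt b/(\sqrt b+\sqrt{a_*+b})\le1/2$ and $p=1/2+\eta\varepsilon$. Then $t_1\le1/2\le p$. Since $d(1/2,1/2+h)=-\frac12\ln(1-4h^2)$, the number $Q'=(1-4\varepsilon^2)Q$ satisfies

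$$Q'D(1/2)\le b,\qquad Q'I(1/2)\le\tilde a+b.$$

If $\tau\le1/2$, the second inequality gives $Q'\le F(\tilde a,b)$. If $\tau>1/2$, the first inequality and (8) give the same conclusion. Theorem 3 now yields the lower bound in (22).

For the upper bound, (12) gives $I_0\ge\varepsilon^2/(2(1-m))$. If $m\ge7/8$, Theorem 2 shows that

$$N^*\le1+\frac{a+2b+C}{4\varepsilon^2}\le Q+O(\varepsilon^{-2}).$$

The same bound holds for $p=1$ when $\varepsilon\le1/4$.

If $m<7/8$, then $p$ is bounded away from 0 and 1, and Theorem 3 applies with $\omega=2$. It remains to bound $F(\tilde a,b)$. If $mb\ge7a/8$, then by (9)

$$F(\tilde a,b)\le\frac{2(1-m)(a+b)}{\varepsilon^2}\le\frac{2b+a/4}{\varepsilon^2}\le Q.$$

Let $mb<7a/8$. As $\varepsilon\to0$, uniformly in these $p$, we have $\theta_0\sim\varepsilon/(2\bar v)$ and $p-t_0\sim\varepsilon(\bar v+m/2)\sim\varepsilon/2$. Thus $D(t_0)\sim1/(8\nu)$, and (13) gives $H(t_0)=(1+o(1))\,m/(8\nu)$. Hence $\kappa=(1+o(1))\,m$, and $\kappa b\le15a/16$ for small $\varepsilon$. It follows that $\gamma^2\ge a/256$ and $\tilde a\le a_*+\ln16$. The second bound in (9) gives $F(\tilde a,b)\le Q+O(\varepsilon^{-2})$. Corollary 1 is proved.

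*Remark 3.* For fixed $\beta$, $K\to\infty$ and $\varepsilon\to0$, estimate (1) is asymptotically four times too large. The threshold argument already gives this factor. Formula (22) also identifies the next two terms, of orders $z\sqrt{\ln K}/\varepsilon^2$ and $(\ln\ln K)/\varepsilon^2$, provided that $\varepsilon^2\ln K$ stays bounded. Theorem 3 needs no such restriction.

## 6 Conclusion

For probability maximization over a finite set with $\varepsilon<\alpha^*<1$ and $\beta\ge1/2$, the worst-case sample size of SAA has been determined up to an additive term independent of the number of strategies and of the confidence level. To this accuracy, the worst case is attained by poor strategies whose outcomes are conditionally independent given the outcome of the optimal one. The constant in Theorem 3 has not been made explicit, so the bound to use in computations is (10). The lower bounds concern SAA only. Other selection rules and quantile minimization are not covered.
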